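# OUTER KUHN–TUCKER POINTS AND THEIR APPLICATION TO QUASI-CONVEX PROGRAMMING WITH A GENERATING CONE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

The sufficiency of the Kuhn–Tucker conditions under generalized convexity goes back to K. J. Arrow and A. C. Enthoven [2] and to O. L. Mangasarian [12]. S. Tagawa [18, Theorem 5.1] proved it in Banach spaces for the program

$$\text{minimize } f(x)\quad\text{subject to } x\in A,\ g(x)\in B. \tag{1.1}$$

Here $A$ is convex, $B$ is a closed convex cone in $Y$, $f$ is pseudo-convex, $g$ is $B$-quasi-convex, and both are differentiable in the sense of Neustadt. These conditions are not necessary, even for one linear constraint with a Slater point. In this paper we weaken them by admitting infeasible points, which we call outer Kuhn–Tucker points. We show that, if $B-B=Y$ and $A$ is weakly compact, the value of a feasible program (1.1) is the supremum of $f$ over these points. This yields a necessary and sufficient condition for optimality under Tagawa's hypotheses and the single additional assumption $B-B=Y$. No constraint qualification is imposed, and the multiplier inequality holds exactly, with one linear multiplier for all directions. The cone may have empty interior, the spaces need not be separable or reflexive, and the differentials need not be convex in the direction.

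Several converses of the sufficiency theorem are known. Those of J. B. Lasserre [11] and J. E. Martínez-Legaz [13] concern finitely many inequalities with linear or convex differentials, under Slater and nondegeneracy conditions. K. O. Kortanek and J. P. Evans [10] obtained asymptotic multipliers for finitely many smooth pseudo-concave constraints under a weak qualification. Sequential conditions characterize optimality for convex programs [8], and approximate necessary conditions for smooth programs in Banach spaces are studied in [4]. For quasi-convex cone constraints, S. Suzuki and D. Kuroiwa [17] found the weakest qualifications for a Lagrange-type duality, building on the scalarization by extreme directions in [3]. Among recent finite dimensional results, [1] extends sufficiency to $e$-quasi-convex constraints, and [15] characterizes optimality under calmness by radial derivatives of an augmented Lagrangian. Closest to our formulation is the duality of B. Mond and T. Weir [14], from whom we take the idea of bounding the optimal value by infeasible stationary points. Their strong duality requires a constraint qualification, which is avoided in [7], for finitely many constraints, by modifying the dual program.

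In Section 2 we define outer Kuhn–Tucker points and prove sufficiency. In Section 3 we reduce quasi-convexity for a generating cone to quasi-convexity in spaces $L^1$. In Section 4 we construct exact multipliers for relaxed constraints. Section 5 contains the main theorems. There we also treat a merely quasi-convex objective on a weakly compact set, and show that the supremum formula needs both weak compactness and $B-B=Y$ when $A$ is closed and not contained in a line and $B\ne Y$. Section 6 contains four examples.

## 2. Outer Kuhn–Tucker points.

In this section we fix the hypotheses and extend the sufficiency theorem of [18].

Let $X$ and $Y$ be real Banach spaces, $A$ a nonempty convex subset of $X$, and $B$ a closed convex cone in $Y$. We write $y\le y'$ when $y-y'\in B$. The cone is called *generating* if $B-B=Y$. In that case the Krein–Šmulian theorem gives a constant $\kappa$ such that to each $y\in Y$ there corresponds $u$ with

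$$u\ge0,\qquad \pm y\le u,\qquad \|u\|\le\kappa\|y\|. \tag{2.1}$$

**DEFINITION 2.1** (cf. [18]). A mapping $g:X\to Y$ is *differentiable* at $z$ (in the sense of Neustadt) if

$$g_z(d)=\lim_{t\to0+,\ d'\to d}\frac{g(z+td')-g(z)}{t}$$

exists for every $d\in X$. It is *$B$-quasi-convex* on $A$ if $\{x\in A\mid g(x)\le y\}$ is convex for every $y\in Y$. A function $f:X\to R$, differentiable on $A$, is *pseudo-convex* on $A$ if $x,z\in A$ and $f_z(x-z)\ge0$ imply $f(x)\ge f(z)$.

A mapping differentiable at $z$ is continuous at $z$, and its differential is continuous and positively homogeneous. Continuous convex functions are differentiable, and pseudo-convex functions are quasi-convex [18, Proposition 3.1, Properties 2 and 3].

Except in Section 3, and unless otherwise stated, we assume

**(H)** $f$ and $g$ are differentiable on $A$, $f$ is pseudo-convex on $A$, and $g$ is $B$-quasi-convex on $A$.

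We denote the feasible set $\{x\in A\mid g(x)\le0\}$ by $D$.

**DEFINITION 2.2.** Let $w\ge0$. A point $z\in A$ is a *Kuhn–Tucker point on $A$ at level $w$* if there is $y^*\in Y^*$ such that

$$g(z)\le w,\qquad y^*\le0\ \text{ on } B,\qquad y^*(g(z)-w)=0, \tag{2.2}$$

$$f_z(x-z)+y^*(g_z(x-z))\ge0\qquad\text{for all }x\in A. \tag{2.3}$$

Inequality (2.3) extends to all directions in the closed cone generated by $A-z$. Hence, for $w=0$, these are the conditions (5.1)–(5.5) of [18], with the multiplier of $f$ normalized to $1$.

**DEFINITION 2.3.** For $y\in Y$ put

$$B[y]=\{y'\in Y\mid y'\le u\ \text{ whenever } u\ge0 \text{ and } u\ge y\},$$

$$N(y)=\{y^*\in Y^*\mid y^*(y')\le y^*(y)\ \text{ for all } y'\in B[y]\}.$$

A point $z\in A$ is an *outer Kuhn–Tucker point on $A$* if (2.3) holds for some $y^*\in N(g(z))$.

Thus $B[y]$ is the intersection of all translates of $B$ containing $0$ and $y$, and $N(y)$ is its normal cone at $y$. If $B$ is the negative cone of a Banach lattice, then $B[y]=y^++B$, so that

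$$N(y)=\{y^*\ge0\mid y^*(y^-)=0\}. \tag{2.4}$$

**LEMMA 2.1.** (a) *Every $y^*\in N(y)$ is nonpositive on $B$.*

(b) *A Kuhn–Tucker point at a level $w\ge0$ is an outer Kuhn–Tucker point.*

(c) *A feasible outer Kuhn–Tucker point is a Kuhn–Tucker point at level $0$.*

PROOF. Assertion (a) follows from $y+B\subset B[y]$. Under (2.2), each $y'\in B[g(z)]$ satisfies $y'\le w$, so $y^*(y')\le y^*(w)=y^*(g(z))$. This proves (b). In (c) we have $y^*(g(z))\le0$ by (a), and $y^*(g(z))\ge0$ because $0\in B[g(z)]$. ∎

**PROPOSITION 2.1.** *If $z\in A$ and $y^*\in N(g(z))$, then*

$$y^*(g_z(x-z))\le0\qquad\text{for all }x\in D. \tag{2.5}$$

*Consequently every outer Kuhn–Tucker point $z$ on $A$ satisfies $f(z)\le f(x)$ for all $x\in D$.*

PROOF. Let $x\in D$ and $0<t<1$. If $u\ge0$ and $u\ge g(z)$, then also $u\ge g(x)$, and hence $u\ge g(z+t(x-z))$. Therefore $g(z+t(x-z))\in B[g(z)]$, and

$$y^*\big(g(z+t(x-z))-g(z)\big)\le0 .$$

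Dividing by $t$ and letting $t\to0$ gives (2.5). If (2.3) holds as well, then $f_z(x-z)\ge0$, whence $f(x)\ge f(z)$. ∎

For feasible $z$ the last assertion is Theorem 5.1 of [18].

## 3. Quasi-convexity and operators into $L^1$.

We now show that a generating cone can be tested in spaces $L^1$ without destroying quasi-convexity. Each $L^1$ carries its usual order.

**DEFINITION 3.1.** A *test operator* is a bounded linear operator $T:Y\to L^1(m)$, where $m$ is a finite measure, such that

$$Ty'\le(Ty)^+\qquad\text{whenever } y\in Y,\ y'\in B[y]. \tag{3.1}$$

Taking $y=0$, we see that $T$ preserves the order. Condition (3.1) is a two-point form of M. van Haandel's notion of a Riesz\* homomorphism (see [9]). The next proof adapts G. Mokobodzki's characterization of maximal measures (see [16]).

**LEMMA 3.1.** *If $B$ is generating and $y_0\notin B$, then there is a test operator $T$ with $(Ty_0)^+\ne0$.*

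PROOF. Let $Q=\{y^*\in Y^*\mid y^*\le0\text{ on }B\}$, and let $\hat y$ be the function $y^*\mapsto y^*(y)$ on $Q$. By the separation theorem, $y\le y'$ if and only if $\hat y\le\hat y'$. In particular there is $y_0^*\in Q$ with $y_0^*(y_0)>0$.

Let $S$ be the set of all finite maxima $\hat y_1\vee\dots\vee\hat y_n$. It is a convex cone closed under $\vee$. Since $(\varphi-\psi)^+=\varphi\vee\psi-\psi$, the space $L=S-S$ is a vector lattice of functions on $Q$. By (2.1), each $\varphi\in L$ satisfies $|\varphi|\le\hat u$ for some $u\ge0$.

Let $\mathcal M$ be the set of positive linear functionals $\mu$ on $L$ with $\mu(\hat y)=y_0^*(y)$ for all $y$. It contains the evaluation at $y_0^*$. It is compact for pointwise convergence, because $|\varphi|\le\hat u$ implies $|\mu(\varphi)|\le y_0^*(u)$. Order $\mathcal M$ by putting $\mu\prec\nu$ when $\mu\le\nu$ on $S$. By compactness each chain has an upper bound, so there is a maximal element $\mu$. Define

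$$p(\varphi)=\inf\{\mu(\psi)\mid\psi\in-S,\ \psi\ge\varphi\},\qquad\varphi\in L .$$

Then $p$ is finite and sublinear, $p\ge\mu$, and $p=\mu$ on $-S$.

We claim that $p=\mu$ on $L$. Given $\varphi_0\in L$, the Hahn–Banach theorem yields a linear $\nu\le p$ with $\nu(\varphi_0)=p(\varphi_0)$. Since $p(\varphi)\le0$ for $\varphi\le0$, the functional $\nu$ is positive. Since $\nu\le\mu$ on $-S$, we have $\nu\ge\mu$ on $S$, and $\nu(\hat y)=\mu(\hat y)$ because $\pm\hat y\in S$. Thus $\nu\in\mathcal M$ and $\mu\prec\nu$. Maximality gives $\nu=\mu$, which proves the claim.

Let $y'\in B[y]$, and let $\psi=\hat u_1\wedge\dots\wedge\hat u_n\in-S$ satisfy $\psi\ge\hat y^+$. Then $u_i\ge0$ and $u_i\ge y$, so $u_i\ge y'$ for every $i$. Hence $\psi\ge\hat y'\vee\hat y^+$. Taking the infimum over $\psi$, we get $\mu(\hat y'\vee\hat y^+)\le p(\hat y^+)=\mu(\hat y^+)$, that is,

$$\mu\big((\hat y'-\hat y^+)^+\big)=0. \tag{3.2}$$

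The lattice seminorm $\mu(|\varphi|)$ is additive on positive elements, so the completion of $L$ modulo its null ideal is an abstract $L$-space. By Kakutani's representation theorem there are a measure $m_0$ and a linear lattice homomorphism $\iota:L\to L^1(m_0)$ with $\|\iota\varphi\|=\mu(|\varphi|)$. Put $T_0y=\iota\hat y$. Then $T_0$ satisfies (3.1) by (3.2), and $\|T_0y\|\le\kappa\|y_0^*\|\|y\|$ by (2.1). Moreover $\|(T_0y_0)^+\|=\mu(\hat y_0^+)\ge y_0^*(y_0)>0$. For some $\delta>0$ the set $\{T_0y_0>\delta\}$ therefore has finite positive measure. We take $Ty$ to be the restriction of $T_0y$ to this set. ∎

**PROPOSITION 3.1.** *Let $B$ be generating. A mapping $g:A\to Y$ is $B$-quasi-convex if and only if, for every test operator $T$,*

$$Tg(x)\le Tg(x_1)\vee Tg(x_2)\qquad\text{whenever } x_1,x_2\in A,\ x\in[x_1,x_2]. \tag{3.3}$$

PROOF. Let $g$ be $B$-quasi-convex. If $u\ge0$ and $u\ge g(x_2)-g(x_1)$, then $u+g(x_1)$ dominates $g(x_1)$ and $g(x_2)$, and hence $g(x)$. Thus $g(x)-g(x_1)\in B[g(x_2)-g(x_1)]$, and (3.1) gives (3.3).

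Conversely, assume (3.3), and let $g(x_1)\le y$ and $g(x_2)\le y$. Then $T(g(x)-y)\le0$ for every test operator $T$, so $g(x)\le y$ by Lemma 3.1. ∎

J. Benoist, J. M. Borwein and N. Popovici [3] use the extreme directions of the dual cone as tests, assuming that this cone is their weak\* closed convex hull. Proposition 3.1 applies even when there are no extreme directions.

## 4. Multipliers for relaxed constraints.

In this section we produce Kuhn–Tucker points at small levels. Besides (H), we assume that $B$ is generating and that

**(W)** there is $x_0\in D$ such that $A_0=\{x\in A\mid f(x)\le f(x_0)\}$ is weakly compact.

Condition (W) holds, in particular, when $A$ is weakly compact and $D\neq\emptyset$.

For $w\ge0$, the set $D(w)=\{x\in A_0\mid g(x)\le w\}$ contains $x_0$ and is closed and convex, hence weakly compact. Being continuous and quasi-convex, $f$ is weakly lower semicontinuous on $A_0$. Therefore the minimum

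$$v(w)=\min\{f(x)\mid x\in D(w)\}=\min\{f(x)\mid x\in A,\ g(x)\le w\}$$

exists, and $v$ is bounded below by the minimum of $f$ on $A_0$.

**LEMMA 4.1.** *Let $w\ge0$, and let $E$ be a weakly closed subset of $A_0$ disjoint from $D(w)$. Then $E$ is disjoint from $D(w')$ for all $w'\ge0$ sufficiently near $w$. In particular, $v$ is lower semicontinuous on $-B$.*

PROOF. Otherwise there are $w_n\ge0$ with $\|w_n-w\|\le2^{-n}$ and points $x_n\in E\cap D(w_n)$. Let $x\in E$ be a weak cluster point of $(x_n)$. By (2.1) choose $u_n\ge0$ with $u_n\ge w_n-w$ and $\|u_n\|\le\kappa2^{-n}$, and put $s_k=\sum_{n\ge k}u_n$. For $n\ge k$ we have $w_n\le w+s_k$, so $x_n\in D(w+s_k)$. This set is weakly closed, and hence $g(x)\le w+s_k$. Letting $k\to\infty$ gives $x\in D(w)$, a contradiction.

For the last assertion take $E=\{x\in A_0\mid f(x)\le t\}$ with $t<v(w)$. ∎

Multipliers are classically obtained by perturbing the value function (see [6]). Here the perturbation must be kept in $-B$, so that Lemma 2.1(b) applies. We use the following form of the Borwein–Preiss principle [5, Theorem 2.5.2].

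*Let $F$ be a real-valued lower semicontinuous function, bounded below on a complete metric space $(M,d)$. Given $q\in M$ and $r>0$, there are $\bar q\in M$ with $d(\bar q,q)\le r$, a sequence $q_n\to\bar q$ in $M$, and numbers $c_n>0$ with $\sum c_n<\infty$, such that $\bar q$ minimizes $F+\sum c_nd(\cdot,q_n)^2$ on $M$.*

**PROPOSITION 4.1.** *Suppose that either $g(A)$ is separable, or $Y=L^1(m)$ for a finite measure $m$ and $B$ is its negative cone. Then there are $w\ge0$ of arbitrarily small norm such that every minimizer of $f$ on $D(w)$ is a Kuhn–Tucker point on $A$ at level $w$.*

PROOF. In both cases there are a space $H$ of type $L^2$ and a bounded linear order-preserving operator $J:H\to Y$ with

$$g(A)\subset\overline{J(H)}. \tag{4.1}$$

In the second case, take the inclusion of $L^2(m)$ in $L^1(m)$. In the first case, write each term of a dense sequence in $g(A)$ as a difference of two vectors $\ge0$. Enumerate all these vectors as $k_1,k_2,\dots$, and put $H=\ell^2$ and $Ja=\sum_j2^{-j}a_jk_j/(1+\|k_j\|)$.

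Give $M=\{(u,a)\in Y\times H\mid u\ge0,\ a\ge0\}$ the complete metric induced by the norm $(\|u\|^2+\|a\|^2)^{1/2}$. By Lemma 4.1, the Borwein–Preiss principle applies to $F(u,a)=v(u+Ja)$ at $(0,0)$. It gives $(\bar u,\bar a)\in M$, as near to $(0,0)$ as we please, together with points $(u_n,a_n)\in M$ and weights $c_n$. Put

$$c=\sum c_n,\qquad b=c^{-1}\sum c_na_n\ge0,\qquad \Psi(u,a)=\sum c_n\|u-u_n\|^2+c\|a-b\|^2 .$$

Since $H$ is a Hilbert space, $\sum c_n\|a-a_n\|^2$ and $c\|a-b\|^2$ differ by a constant. Setting $w=\bar u+J\bar a\ge0$, we therefore have

$$v(u+Ja)+\Psi(u,a)\ge v(w)+\Psi(\bar u,\bar a)\qquad\text{for all }(u,a)\in M. \tag{4.2}$$

Define

$$P(y)=\inf\{\Psi(u,a)\mid(u,a)\in M,\ y\le u+Ja\},\qquad y\in Y.$$

This function is nonnegative, convex and nondecreasing. By (2.1) it is bounded on bounded sets, and so it is locally Lipschitz. If $x\in A$, $(u,a)\in M$ and $g(x)\le u+Ja$, then $f(x)\ge v(u+Ja)$. Hence (4.2) gives

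$$f(x)+P(g(x))\ge v(w)+\Psi(\bar u,\bar a)\qquad\text{for all }x\in A .$$

Let $z$ minimize $f$ on $D(w)$. Then $f(z)=v(w)$ and $P(g(z))\le P(w)\le\Psi(\bar u,\bar a)$. It follows that $z$ minimizes $f+P\circ g$ on $A$, and that

$$P(g(z))=P(w)=\Psi(\bar u,\bar a). \tag{4.3}$$

Let $y^*$ be any subgradient of $P$ at $g(z)$. Since $P$ is nondecreasing, $y^*\le0$ on $B$. Consequently

$$0\le y^*(w-g(z))\le P(w)-P(g(z))=0,$$

and (2.2) holds.

Given $h\in H$, put $a=(\bar a+h)^+$. Then $(\bar u,a)\in M$ and $g(z)+Jh\le\bar u+Ja$. Because $b\ge0$, we have $|a-b|\le|\bar a+h-b|$ pointwise. By (4.3),

$$y^*(Jh)\le\Psi(\bar u,a)-\Psi(\bar u,\bar a)\le2c\,(\bar a-b\mid h)+c\|h\|^2 .$$

Replacing $h$ by $\pm th$ and letting $t\to0+$, we find $y^*(Jh)=2c\,(\bar a-b\mid h)$. Thus all subgradients of $P$ at $g(z)$ agree on $\overline{J(H)}$. The directional derivative of a continuous convex function is the maximum of its subgradients, so $P_{g(z)}=y^*$ on this subspace.

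For $x\in A$, the vector $g_z(x-z)$ lies in $\overline{J(H)}$ by (4.1). The minimality of $z$ and the chain rule now give

$$0\le f_z(x-z)+P_{g(z)}(g_z(x-z))=f_z(x-z)+y^*(g_z(x-z)),$$

which is (2.3). ∎

## 5. Quasi-convex programming.

We now combine the two preceding sections to characterize the value and the solutions of (1.1).

**THEOREM 5.1.** *Assume (H) and (W), and let $B$ be generating. Then*

$$\min_{x\in D}f(x)=\sup\{f(z)\mid z\text{ is an outer Kuhn–Tucker point on }A\}. \tag{5.1}$$

*More precisely, let $v_0$ be this minimum, let $\varepsilon>0$, and let $U$ be a weakly open set containing all minimizers of $f$ on $D$.*

(a) *There is an outer Kuhn–Tucker point $z$ on $A$ with $z\in U$ and $v_0-\varepsilon<f(z)\le v_0$.*

(b) *If $g(A)$ is separable, $z$ can be chosen to be a Kuhn–Tucker point at a level $w\ge0$ with $\|w\|<\varepsilon$.*

PROOF. The set

$$E=\{x\in A_0\mid f(x)\le v_0-\varepsilon\}\cup\{x\in A_0\setminus U\mid f(x)\le v_0\}$$

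is weakly compact and disjoint from $D$. Every outer Kuhn–Tucker point satisfies $f(z)\le v_0$ by Proposition 2.1. It is therefore enough to find a point of the required kind in $A_0\setminus E$. For (b), such a point is given by Lemma 4.1, Proposition 4.1 and Lemma 2.1(b).

We turn to (a). For each test operator $T$, the set $D_T=\{x\in A_0\mid Tg(x)\le0\}$ is closed, and it is convex by Proposition 3.1. Hence it is weakly closed. By Lemma 3.1 the intersection of all these sets is contained in $D$. By compactness there are test operators $T_1,\dots,T_k$ with

$$E\cap D_{T_1}\cap\dots\cap D_{T_k}=\emptyset .$$

Let $m$ be the sum of their measures on the disjoint union of the underlying spaces. Then $T=(T_1,\dots,T_k):Y\to L^1(m)$ is a test operator, and $E\cap D_T=\emptyset$.

The mapping $G=T\circ g$ is differentiable on $A$, with $G_z=T\circ g_z$. By Proposition 3.1 it is quasi-convex for the negative cone of $L^1(m)$. Thus $f$ and $G$ satisfy (H) and (W), with the same $x_0$. Lemma 4.1 and Proposition 4.1, applied to $f$ and $G$, give $w\ge0$ in $L^1(m)$, a point $z\in A_0\setminus E$ and a positive functional $\lambda\in L^1(m)^*$ such that

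$$G(z)\le w,\qquad\lambda(G(z))=\lambda(w),\qquad f_z(x-z)+\lambda(G_z(x-z))\ge0\quad(x\in A).$$

Put $y^*=\lambda\circ T$, so that (2.3) holds. If $y'\in B[g(z)]$, then $Ty'\le G(z)^+\le w$ by (3.1). Hence $y^*(y')\le\lambda(w)=y^*(g(z))$, which shows that $y^*\in N(g(z))$. ∎

The next theorem imposes no compactness or closedness on $A$.

**THEOREM 5.2.** *Assume (H), let $B$ be generating, and let $\bar x\in D$. The following are equivalent.*

(a) *$f(\bar x)=\min\{f(x)\mid x\in A,\ g(x)\in B\}$.*

(b) *For each weakly compact convex set $C$ with $\bar x\in C\subset A$ and each $\varepsilon>0$, there is an outer Kuhn–Tucker point $z$ on $C$ with $f(z)>f(\bar x)-\varepsilon$.*

(c) *For each separable such set $C$ and each $\varepsilon>0$, there is a Kuhn–Tucker point $z$ on $C$ at a level $w\ge0$, with $\|w\|<\varepsilon$ and $f(z)>f(\bar x)-\varepsilon$.*

*If $X$ is reflexive and $A$ is closed, it suffices to require (b) for one set $C=\{x\in A\mid\|x-\bar x\|\le r\}$ with $r>0$.*

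PROOF. If (a) holds, Theorem 5.1 with $C$ in place of $A$ gives (b) and (c). Conversely, let $x\in D$ and use (b) or (c) with $C=[\bar x,x]$. Lemma 2.1(b) and Proposition 2.1 give $f(x)>f(\bar x)-\varepsilon$ for every $\varepsilon>0$, so (a) holds.

In the last assertion $C$ is weakly compact. If (b) holds for it, then $\bar x$ minimizes $f$ on $D\cap C$ by Proposition 2.1. As $D$ is convex, $f_{\bar x}(x-\bar x)\ge0$ for every $x\in D$, and pseudo-convexity gives (a). ∎

For finitely many inequalities we obtain the absence of a gap for a dual program of Mond–Weir type.

**COROLLARY.** *Let $A$ be weakly compact and convex, let $f$ be pseudo-convex on $A$, and let $g_1,\dots,g_n$ be differentiable and quasi-convex on $A$. Suppose that $D=\{x\in A\mid g_i(x)\le0,\ i=1,\dots,n\}$ is nonempty. Then the minimum of $f$ on $D$ is the supremum of $f(z)$ over all $z\in A$ for which there are $\zeta_1,\dots,\zeta_n$ with*

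$$\zeta_i\ge0,\qquad\zeta_ig_i(z)\ge0\qquad(i=1,\dots,n),$$

$$f_z(x-z)+\sum_{i=1}^n\zeta_i\,(g_i)_z(x-z)\ge0\qquad\text{for all }x\in A.$$

PROOF. Apply Theorem 5.1 with $B$ the negative orthant of $R^n$, and use (2.4). ∎

Pseudo-convexity can be dropped if $f$ and $g$ are differentiated at different points.

**THEOREM 5.3.** *Let $A$ be weakly compact and convex, and let $B$ be generating. Let $f$ and $g$ be differentiable on $A$, with $f$ quasi-convex and $g$ $B$-quasi-convex. A point $\bar x\in D$ minimizes $f$ on $D$ if and only if, for each $a\in A$ with $f(a)<f(\bar x)$, there are $z,z'\in A$ and $y^*\in N(g(z))$ such that $f(z')\ge f(a)$ and*

$$f_{z'}(x-z')+y^*(g_z(x-z))>0\qquad\text{for all }x\in A. \tag{5.2}$$

PROOF. "If" part: Suppose that some $a\in D$ has $f(a)<f(\bar x)$, and put $x=a$ in (5.2). The first term is nonpositive by quasi-convexity. The second is nonpositive by (2.5), whose proof does not involve $f$. This is a contradiction.

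"Only if" part: The sets $E=\{x\in A\mid f(x)\le f(a)\}$ and $D$ are nonempty, disjoint, convex and weakly compact. Choose $x^*\in X^*$ and $\alpha$ with $\max_Ex^*<\alpha<\min_Dx^*$. Theorem 5.1 for the objective $x^*$ gives $z\in A$ and $y^*\in N(g(z))$ with

$$x^*(z)>\alpha,\qquad x^*(x-z)+y^*(g_z(x-z))\ge0\quad(x\in A).$$

The Corollary, for the objective $-x^*$ and the constraint $f-f(a)\le0$, gives $z'\in A$ and $\eta\ge0$ with $\eta(f(z')-f(a))\ge0$ and

$$x^*(z')<\alpha,\qquad-x^*(x-z')+\eta f_{z'}(x-z')\ge0\quad(x\in A).$$

Adding, we obtain

$$\eta f_{z'}(x-z')+y^*(g_z(x-z))\ge x^*(z-z')>0\qquad(x\in A).$$

Taking $x=\bar x$ and using (2.5), we see that $\eta>0$. Hence $f(z')\ge f(a)$, and division by $\eta$ gives (5.2). ∎

We finally determine the sets and cones for which (5.1) is always valid.

**THEOREM 5.4.** *Let $A$ be a closed convex set not contained in a line, and let $B\ne Y$. Formula (5.1) holds for all $f,g$ satisfying (H) for which (1.1) has a solution if and only if $A$ is weakly compact and $B$ is generating.*

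PROOF. The "if" part is contained in Theorem 5.1.

Suppose that there is $e\notin B-B$. Choose $\bar x,a\in A$ and $f\in X^*$ with $f(a)<f(\bar x)$, and put $g(x)=(f(x-\bar x))^3e$. For every $y$ the set $\{s\in R\mid s^3e\le y\}$ is an interval, so $g$ is $B$-quasi-convex. Since $D=\{x\in A\mid f(x)=f(\bar x)\}$, the point $\bar x$ is a solution.

Let $z$ be an outer Kuhn–Tucker point. If $g(z)=0$, then $g_z=0$. If $g(z)\ne0$, then $g(z)\notin B-B$, so $0$ and $g(z)$ have no common upper bound. In that case $B[g(z)]=Y$ and $N(g(z))=\{0\}$. In both cases (2.3) gives $f(z)\le f(a)$, and (5.1) fails.

Now let $B$ be generating and $A$ not weakly compact. Since $B\neq Y$, there is $e\ge0$ with $e\notin B$. We shall find $\bar x\in A$, $f\in X^*$, a continuous convex function $q\ge0$ on $X$, and points $x_n\in A$ such that

$$q(\bar x)=0,\qquad f=f(\bar x)\text{ on }\{q=0\},\qquad q(x_n)\to0,\qquad\lim f(x_n)<f(\bar x). \tag{5.3}$$

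Granting this, put $g(x)=q(x)e$. Then (H) holds and $\bar x$ is a solution. If $z$ is an outer Kuhn–Tucker point with multiplier $y^*$, then $\zeta=y^*(e)\ge0$, and by (2.3) $z$ minimizes the convex function $f+\zeta q$ on $A$. Thus $f(z)\le f(z)+\zeta q(z)\le\lim f(x_n)$, and (5.1) fails.

If $A$ is bounded, James' theorem gives $f\in X^*$ which does not attain its infimum $\alpha$ on $A$. Take any $\bar x\in A$, and put

$$C_n=\{x\in A\mid f(x)\le\alpha+1/n\},\qquad q(x)=\sum_{n\ge1}2^{-n}\operatorname{dist}\big(x,\operatorname{co}(\{\bar x\}\cup C_n)\big).$$

For $x_n\in C_n$ we have $q(x_n)\le2^{-n}\operatorname{diam}A$ and $f(x_n)\to\alpha<f(\bar x)$. If $q(x)=0$, then $x=\lim(\bar x+t_n(a_n-\bar x))$ with $t_n\in[0,1]$ and $a_n\in C_n$. If $(t_n)$ had a positive cluster value, a subsequence of $(a_n)$ would converge to a point of $A$ where $f=\alpha$. Hence $t_n\to0$ and $x=\bar x$, so (5.3) holds.

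If $A$ is unbounded, some functional in $X^*$ is unbounded on it. As $A$ is not contained in a line, we can adjoin a second functional to obtain a bounded linear $\Lambda:X\to R^2$ such that $\Lambda(A)$ is unbounded and has interior points. The closure of $\Lambda(A)$ has a recession direction $d\ne0$, and the interior of $\Lambda(A)$ is invariant under translation by $td$ for $t\ge0$. Choose $\bar x\in A$ with $\Lambda\bar x$ interior. Choose linear coordinates in the plane in which $d=(0,1)$ and $\Lambda\bar x+(-1,0)$ is still interior. Then there are $x_n\in A$ with $\Lambda(x_n-\bar x)=(-1,n)$. Writing $\Lambda=(\Lambda_1,\Lambda_2)$, put

$$f=\Lambda_1,\qquad q(x)=|\Lambda(x-\bar x)|-\Lambda_2(x-\bar x),$$

where $|\cdot|$ is the Euclidean norm. Then $q(x_n)=\sqrt{1+n^2}-n\to0$ and $f(x_n)=f(\bar x)-1$, while $q(x)=0$ implies $\Lambda_1(x-\bar x)=0$. Again (5.3) holds. ∎

## 6. Remarks.

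The first two examples show that our conditions detect solutions which those of [18] miss. The last two concern the limits of first order conditions.

**EXAMPLE 1.** Let $X=Y=R$, $A=[-1,1]$, $B=(-\infty,0]$, $f(x)=\min\{x,2x\}$ and $g(x)=-x$. Then (H) and Slater's condition hold, and $0$ is the solution. At $z=0$, inequality (2.3) requires a multiplier $\zeta$ with $\zeta\le1$ and $\zeta\ge2$, which is impossible. The outer Kuhn–Tucker points are exactly the points of $[-1,0)$, each with the multiplier $2$. Thus the supremum in (5.1) need not be attained.

**EXAMPLE 2.** Let $X=Y=L^2(0,1)$, let $B$ be the negative cone, and let $A=\{x\mid|x|\le1\text{ a.e.}\}$. Here $B$ has no interior, and its dual cone has no extreme directions. Put $f(x)=\int x$ and $g(x)=-\phi\circ x$, where $\phi$ is an increasing Lipschitz $C^1$ function equal to $s^3$ on $[-1,1]$. Then (H) holds. The solution $0$ has no multiplier, since $g_0=0$. For $0<t<1$, the constant function $z=-t$ is a Kuhn–Tucker point at the constant level $w=t^3$, with $y^*(y)=(3t^2)^{-1}\int y$.

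Every Lagrangian $\ell=f+y^*\circ g$ satisfies $\frac89\ell(-\frac12)+\frac19\ell(1)=-\frac13$. Hence the ordinary Lagrangian dual has a gap of at least $1/3$, whereas (5.1) has none.

**EXAMPLE 3.** For a generating cone, $N(y)$ cannot be enlarged without losing the last assertion of Proposition 2.1. Let $y^*\notin N(y)$, and choose $y'\in B[y]$ with $\beta=y^*(y'-y)>0$. Let $A=[0,2]$ and $f(s)=-\beta s$. Let $g$ be affine on each side of $1$, with $g(0)=y$, $g(1)=y'$ and $g(2)=0$.

For every test operator we have $Ty'\le Ty\vee0$, so $s\mapsto Tg(s)(\omega)$ is quasi-convex for almost every $\omega$. By Proposition 3.1, $g$ is $B$-quasi-convex. Now (2.3) holds at $z=0$ with the multiplier $y^*$, although $2\in D$ and $f(2)<f(0)$.

**EXAMPLE 4.** Without a generating cone, values and differentials at finitely many points may be unable to certify a bound near the optimal value. Let $X=Y=R^2$ and $B=\{0\}$, let $A$ be the closed unit disc, and put $f(x)=-x_1$ and $g(x)=|x|x$. Here $B$-quasi-convexity means that the fibres of $g$ in $A$ are convex. Thus (H) holds, $D=\{0\}$, and the optimal value is $0$.

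Let $Z\subset R^2$ be finite. Choose a unit vector $e$ with $e_1>1/2$ whose line misses $Z\setminus\{0\}$. Write $x=se+te^\perp$, and choose $\delta>0$ with $|t|>\delta$ on $Z\setminus\{0\}$. Put

$$\pi(x)=x-(1-|t|/\delta)^+\min\{1,s^+\}\,e,\qquad\tilde g=g\circ\pi .$$

The mapping $\pi$ is Lipschitz and differentiable in the sense of Neustadt, and its only fibre with more than one point is $[0,e]$. Hence $f$ and $\tilde g$ satisfy (H). The mappings $g$ and $\tilde g$ coincide near $Z\setminus\{0\}$, and both vanish at $0$ together with their differentials. Nevertheless $e$ is feasible for $\tilde g$, and $f(e)<-1/2$.

## References

[1] M. H. ALIZADEH and F. LARA, *Existence results and KKT optimality conditions for generalized quasiconvex functions*, arXiv:2602.12455 (2026).

[2] K. J. ARROW and A. C. ENTHOVEN, *Quasi-concave programming*, Econometrica, **29** (1961), pp. 779–800.

[3] J. BENOIST, J. M. BORWEIN and N. POPOVICI, *A characterization of quasiconvex vector-valued functions*, Proc. Amer. Math. Soc., **131** (2003), pp. 1109–1113.

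[4] E. BÖRGENS, C. KANZOW, P. MEHLITZ and G. WACHSMUTH, *New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions*, SIAM J. Optim., **30** (2020), pp. 2956–2982.

[5] J. M. BORWEIN and Q. J. ZHU, Techniques of Variational Analysis, Springer, New York, 2005.

[6] F. H. CLARKE, Yu. S. LEDYAEV, R. J. STERN and P. R. WOLENSKI, Nonsmooth Analysis and Control Theory, Springer, New York, 1998.

[7] R. R. EGUDO, T. WEIR and B. MOND, *Duality without constraint qualification for multiobjective programming*, J. Austral. Math. Soc. Ser. B, **33** (1992), pp. 531–544.

[8] V. JEYAKUMAR, G. M. LEE and N. DINH, *New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs*, SIAM J. Optim., **14** (2003), pp. 534–547.

[9] A. KALAUCH and O. VAN GAANS, Pre-Riesz Spaces, De Gruyter, Berlin, 2019.

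[10] K. O. KORTANEK and J. P. EVANS, *Asymptotic Lagrange regularity for pseudoconcave programming with weak constraint qualification*, Operations Res., **16** (1968), pp. 849–857.

[11] J. B. LASSERRE, *On representations of the feasible set in convex optimization*, Optim. Lett., **4** (2010), pp. 1–5.

[12] O. L. MANGASARIAN, *Pseudo-convex functions*, J. SIAM Control, **3** (1965), pp. 281–290.

[13] J. E. MARTÍNEZ-LEGAZ, *Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints*, Optim. Lett., **9** (2015), pp. 1017–1023.

[14] B. MOND and T. WEIR, *Generalized concavity and duality*, in Generalized Concavity in Optimization and Economics, Academic Press, New York, 1981, pp. 263–279.

[15] J.-W. PENG, R. KASIMBEYLI, F. FLORES-BAZÁN and J.-C. YAO, *Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation*, arXiv:2612.34844 (2026).

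[16] R. R. PHELPS, Lectures on Choquet's Theorem, 2nd ed., Springer, Berlin, 2001.

[17] S. SUZUKI and D. KUROIWA, *Some constraint qualifications for quasiconvex vector-valued systems*, J. Global Optim., **55** (2013), pp. 539–548.

[18] S. TAGAWA, *Generalized convexities of continuous functions and their applications to mathematical programming*, Bull. Math. Statist., **16**, No. 1–2 (1974), pp. 115–125.
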